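\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\df}{def}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\title{The worst-case rate of uniform ergodicity of the P\'olya-Gamma block Gibbs
sampler for Bayesian logistic linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The P\'olya-Gamma block Gibbs sampler for logistic linear mixed models with
truncated Gamma priors is known to be uniformly ergodic, but the known bound on
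its mixing time is at least exponential in the number of trials $n$. We show that
for every design, response and starting point it mixes in $(1+\Lambda)e^{B}$
iterations, up to a logarithm and a polynomial factor depending only on the
prior. Here $\Lambda=O(n)$ for bounded covariates, and $B$ measures how far the
prior of the random effects is from being log-concave. A lower bound shows that
the product $\Lambda e^B$ is attained, up to factors of the same kind. This gives
an exact threshold on the hyperparameters at which the worst-case mixing time
changes from polynomial to exponential in the number of random effects.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Let $y_i$ be the number of successes in $n_i\ge1$ trials, with covariates
$x_i\in\R^p$ and $z_i\in\R^q$, for $i=1,\dots,N$. Put $n=\sum_i n_i$ and
$F(t)=e^t/(1+e^t)$. The logistic linear mixed model has fixed effects
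$\beta\in\R^p$ and random effects $u=(u_1,\dots,u_r)$, where $u_j\in\R^{q_j}$ and
$\sum_j q_j=q$:
\[
Y_i\mid\beta,u\overset{\text{ind}}\sim
\text{Binomial}\big(n_i,F(x_i^T\beta+z_i^Tu)\big),\qquad
u_j\mid\tau_j\overset{\text{ind}}\sim N(0,\tau_j^{-1}I_{q_j}).
\]
We use the independent priors
\begin{equation}
\label{eq_prior}
\beta\sim N(Q^{-1}\mu_0,Q^{-1}),\qquad
\pi(\tau_j)\propto\tau_j^{a_j-1}e^{-b_j\tau_j}\,1(\tau_j\ge\tau_0),
\end{equation}
where $Q$ is positive definite, $a_j\in\R$, $b_j>0$ and $\tau_0>0$. The latent
variables of \cite{psw} lead to a two-block Gibbs sampler for the posterior.

\cite{wr} proved that this sampler is uniformly ergodic when $a_j+q_j/2\ge1$ for
all $j$, extending the result of \cite{ch} for logistic regression. Their total
variation bound after $m$ steps is $(1-\delta)^m$, and their $\delta$ is at most
$2^{-n}e^{-n/4}$. It therefore becomes informative only after exponentially many
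iterations. \cite{rr} treated untruncated priors with a flat prior on $\beta$.
They obtained geometric ergodicity, without an explicit rate, under rank and
non-separation conditions.

More is known when there are no random effects. \cite{bk} strengthened uniform
ergodicity to weighted norms, with a minorization constant that is again a product
over the observations. \cite{lz} proved polynomial mixing bounds from warm and
other specially chosen starts, using the strong log-concavity of the posterior.
\cite{jspd} showed that imbalanced responses slow the sampler down. For general
Gibbs samplers, \cite{alz} proved entropy contraction under strong log-concavity,
and \cite{gdk} bounded the conductance in terms of a Poincar\'e or log-Sobolev
constant of the target. \cite{az} analyzed exact Gibbs samplers for two-level
models asymptotically, with randomly generated data. In our model the posterior
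need not be log-concave, and we know of no earlier bound that is polynomial in $n$
and holds for all designs and responses.

In this article we determine the worst-case rate in the theorem of \cite{wr}.
Theorem~\ref{thm_upper} removes the condition on $a_j+q_j/2$. For a fixed prior
and bounded covariates, it reduces the bound on the mixing time from exponential
in $n$ to $O(n\log n)$, still uniformly over the starting point.
Theorem~\ref{thm_lower} shows that the dependence on the design is optimal up to
logarithms, and that the exponent $B$, which carries the dependence on the prior,
is exact. For large $q_j$, polynomial mixing for all data sets holds when
\[
2b_j\tau_0\ \ge\ a_j+q_j/2\qquad\text{for all } j,
\]
and fails when one of these inequalities is violated by a fixed factor.
Theorem~\ref{thm_data} shows that for a given data set, exponentially slow mixing
can come only from the marginal posterior of the $r$ precisions.

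Section~\ref{sec_gibbs} recalls the sampler. The upper bound is proved in
Section~\ref{sec_upper}, and its sharpness is studied in Section~\ref{sec_lower}.
Section~\ref{sec_dis} lists what remains open.

\section{Two-block Gibbs sampler}
\label{sec_gibbs}

Write $\eta=(\beta^T,u^T)^T\in\R^d$ with $d=p+q$, and let
\[
m_i=\binom{x_i}{z_i},\quad
\mu=\sum_{i=1}^N\Big(y_i-\frac{n_i}2\Big)m_i+\binom{\mu_0}{0},\quad
A(\tau)=Q\oplus\bigoplus_{j=1}^r\tau_jI_{q_j},\quad
\alpha_j=a_j+\frac{q_j}2.
\]
The P\'olya-Gamma law $PG(k,\psi)$ has density
$\cosh^k(\psi/2)e^{-\omega\psi^2/2}$ with respect to $PG(k,0)$. Its mean is
$k\tanh(\psi/2)/(2\psi)\le k/4$ \citep{psw}. The sampler of \cite{wr} alternates
between the two conditionals of the augmented posterior of $\eta$ and
$(\omega,\tau)$.

\medskip
\noindent\textbf{Algorithm:} one iteration, from the current state $\eta$.
\begin{enumerate}
\item Independently draw $\omega_i\sim PG(n_i,|m_i^T\eta|)$ for $i\le N$, and
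$\tau_j$ for $j\le r$ from the density proportional to
$t^{\alpha_j-1}e^{-t(b_j+|u_j|^2/2)}$ on $[\tau_0,\infty)$.
\item Draw the next state from $N(\Sigma^{-1}\mu,\Sigma^{-1})$, where
$\Sigma=\sum_i\omega_im_im_i^T+A(\tau)$.
\end{enumerate}

Let $K$ be the transition kernel of the $\eta$-chain. Its invariant law $\Pi$ is
the posterior of $\eta$. It has density proportional to $e^{-W}$, where
\begin{gather}
W(\eta)=\sum_{i=1}^N n_i\log\cosh\frac{m_i^T\eta}2-\mu^T\eta
+\frac12\beta^TQ\beta+V(u)-V(0),\label{eq_W}\\
V(u)=\sum_{j=1}^r v_j(|u_j|),\qquad
v_j(\rho)=-\log\int_{\tau_0}^\infty t^{\alpha_j-1}e^{-t(b_j+\rho^2/2)}\,dt.
\nonumber
\end{gather}
Up to a constant, $V$ is the negative log prior density of $u$. It is the only
term of \eqref{eq_W} that can fail to be convex. Define
\[
\Delta(m)=\sup_{\eta}\sup_{A}|K^m(\eta,A)-\Pi(A)|,\qquad
\tmix=\min\{m:\Delta(m)\le1/4\}.
\]
After $m+1$ iterations, the joint chain is also within $\Delta(m)$ of its target.

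The operator $K$ is self-adjoint and positive on $L^2(\Pi)$. Its norm $\varrho$ on
mean-zero functions equals that of the $(\omega,\tau)$-chain \citep{lwk}. With
moments taken under the augmented posterior,
\begin{equation}
\label{eq_trel}
\trel:=\frac1{1-\varrho}
=\sup_{f(\eta)}\frac{\Var f}{E\Var(f\mid\omega,\tau)}
=\sup_{g(\omega,\tau)}\frac{\Var g}{E\Var(g\mid\eta)},
\end{equation}
and bounded functions suffice. If $f$ is bounded with mean zero and $\|f\|_2=1$,
Jensen's inequality gives
$\langle f,Kf\rangle^{ml}\le\langle f,K^{ml}f\rangle\le\|f\|_\infty\{2\Delta(m)\}^l$.
Letting $l\to\infty$, and then using $\varrho^m\ge1-m/\trel$, we get
\begin{equation}
\label{eq_relmix}
\Delta(m)\ge\varrho^m/2,\qquad \tmix\ge\trel/2.
\end{equation}

\section{Rate of uniform ergodicity of the two-block Gibbs sampler}
\label{sec_upper}

With $A_0=Q\oplus\tau_0I_q$, the size of the design is measured by
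\[
\Lambda=\frac14\lambda_{\max}\Big(A_0^{-1/2}\sum_{i=1}^N n_im_im_i^T\,A_0^{-1/2}\Big).
\]
The \emph{convexity defect} of a function $\phi$ is
\[
\df(\phi)=\sup_{x,x',\ 0\le t\le1}
\big\{\phi((1-t)x+tx')-(1-t)\phi(x)-t\phi(x')\big\}.
\]
This way of measuring near log-concavity goes back to \cite{ak}. The defect is
nonnegative, subadditive and positively homogeneous. It vanishes on convex
functions and is at most $\sup\phi-\inf\phi$. The following quantities depend only
on the prior:
\begin{gather*}
\bar\alpha_j=\max(\alpha_j,2),\qquad
\theta_j=\frac{\bar\alpha_j}{2b_j\tau_0},\qquad \theta=\max_j\theta_j,\\
B=\df(V),\qquad D=\sum_{j=1}^r\bar\alpha_j\{2+\log(1+8\theta_j)\}.
\end{gather*}
Since each $v_j$ increases on $[0,\infty)$, $B$ is also the defect of
$\sum_jv_j(\rho_j)$ on $[0,\infty)^r$. It is thus a supremum over $2r+1$ real
variables. We write $\KL$ for the Kullback--Leibler divergence.

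\begin{theorem}
\label{thm_upper}
For every prior \eqref{eq_prior} we have $B\le D$. Put
\[
T=1+6De^{B}(\Lambda+3\theta),\qquad
R=(1+\Lambda+2\theta)(d+2n\Lambda+2\mu_0^TQ^{-1}\mu_0).
\]
For every design, every response and every probability measure $\nu$ on $\R^d$,
\begin{equation}
\label{eq_contract}
\KL(\nu K\,\|\,\Pi)\le(1-1/T)\KL(\nu\,\|\,\Pi).
\end{equation}
The chain is uniformly ergodic, and for $m\ge1$,
\begin{equation}
\label{eq_unif}
\Delta(m)\le\sqrt{R/2}\,(1-1/T)^{(m-1)/2},\qquad \tmix\le2+T\log(8R).
\end{equation}
If $\theta\le1$, then $B=0$. If $\theta<1$, the factor $6De^B$ in $T$ may be
replaced by $1/(1-\theta)$.
\end{theorem}

Replace $(\eta,m_i,\mu_0,\tau_j,b_j)$ by
$(A_0^{1/2}\eta,A_0^{-1/2}m_i,Q^{-1/2}\mu_0,\tau_j/\tau_0,b_j\tau_0)$. This changes
none of the constants or distances above. \emph{In all lemmas and proofs we
therefore take $Q=I_p$ and $\tau_0=1$.} The proof of Theorem~\ref{thm_upper} rests
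on four lemmas. The first concerns the prior.

\begin{lemma}
\label{lem_prior}
We have $1\le E(\tau_j\mid\eta)\le1+2\theta_j$, and for $\rho>0$,
\begin{equation}
\label{eq_v}
0\le v_j'(\rho)-\rho\le\frac{\bar\alpha_j\rho}{b_j+\rho^2/2}
\le\sqrt{\bar\alpha_j\theta_j},\qquad
v_j''(\rho)\ge1-\min\Big(\theta_j,\frac{4\bar\alpha_j}{\rho^2}\Big).
\end{equation}
Moreover, $\df(V-|\cdot|^2/4)\le D$.
\end{lemma}

\begin{proof}
Drop the index $j$. Put $\lambda=b+\rho^2/2$, and let $\tau$ have density
$f(t)\propto t^{\alpha-1}e^{-\lambda t}$ on $[1,\infty)$. We claim that
\begin{equation}
\label{eq_mom}
0\le E\tau-1\le\bar\alpha/\lambda,\qquad \Var\tau\le\bar\alpha/\lambda^2.
\end{equation}
If $\alpha\le1$, then $\tau-1$ is below the $\text{Exp}(\lambda)$ law in
likelihood ratio order. Its first two moments are then at most $1/\lambda$ and
$2/\lambda^2$, which gives \eqref{eq_mom}. If $\alpha>1$, then $\tau-1$ lies
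between $\text{Exp}(\lambda)$ and $\text{Gamma}(\alpha,\lambda)$ in that order, so
$1\le\lambda(E\tau-1)\le\alpha$. Integrating $(tf)'=(\alpha-\lambda t)f$ against
$1$ and against $t-E\tau$ gives
\[
\lambda E\tau=\alpha+f(1),\qquad \lambda\Var\tau=E\tau-(E\tau-1)f(1).
\]
Hence $\lambda^2\Var\tau=\alpha+f(1)\{1-\lambda(E\tau-1)\}\le\alpha$, and
\eqref{eq_mom} holds again.

Now $v'(\rho)=\rho E\tau$ and $v''(\rho)=E\tau-\rho^2\Var\tau$. The bound on the
conditional mean and \eqref{eq_v} follow from \eqref{eq_mom}, because
$\lambda\ge b$ and $\lambda^2\ge\max(2b\rho^2,\rho^4/4)$.

Let $\phi(\rho)=v(\rho)-\rho^2/4$ and $\rho_0^2=8\bar\alpha$. By \eqref{eq_v},
$\phi$ increases on $[0,\infty)$ and is convex on $[\rho_0,\infty)$. So
$u\mapsto\phi(\max(|u|,\rho_0))$ is convex. It exceeds $\phi(|u|)$ by an amount
between $0$ and
\[
\phi(\rho_0)-\phi(0)\le\frac{\rho_0^2}4+\bar\alpha\log\Big(1+\frac{\rho_0^2}{2b}\Big).
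\]
The right side is the $j$th term of $D$. Summing over $j$ proves the last
assertion.
\end{proof}

Say that a probability measure $\sigma$ satisfies $\mathrm{LSI}(\gamma)$ if
$\Ent_\sigma(f^2)\le2\gamma\int|\nabla f|^2d\sigma$ for all smooth bounded $f$ with
bounded gradient. Here
$\Ent_\sigma(g)=\int g\log g\,d\sigma-\int g\,d\sigma\,\log\int g\,d\sigma$. We use
three published results.
\begin{enumerate}
\item[(F1)] A probability density $e^{-\phi-\psi}$ on an interval satisfies
$\mathrm{LSI}(e^{B'}/c)$ if $\phi(s)-cs^2/2$ is convex, $c>0$ and $0\le\psi\le B'$.
This combines the Bakry--\'Emery criterion \citep[see][]{bl} with the perturbation
lemma of \cite{hs}.
\item[(F2)] Let $g_1,g_2$ be continuous integrable functions on $\R^d$ with
positive integrals. Then there are points $x,x'$ and an affine
$\ell:[0,1]\to[0,\infty)$ such that $\int_0^1\ell(t)^{d-1}g_k((1-t)x+tx')\,dt>0$
for $k=1,2$. This is the localization lemma of \cite{ls}.
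\item[(F3)] Let $\sigma$ be absolutely continuous and satisfy
$\mathrm{LSI}(\gamma)$. For bounded measurable $\phi$ and $t>0$, put
$\phi_t(x)=\inf_{x'}\{\phi(x')+|x-x'|^2/(2t)\}$. Then
$\|e^{\phi_t}\|_{L^{1+t/\gamma}(\sigma)}\le\|e^\phi\|_{L^1(\sigma)}$
\citep[Theorem 2.1]{bgl}.
\end{enumerate}

\begin{lemma}
\label{lem_lsi}
Let $\sigma\propto e^{-U}$ be a probability measure on $\R^d$, with $U$ continuous.
If $\df(U-c|\cdot|^2/2)\le B'$ for some $c>0$, then $\sigma$ satisfies
$\mathrm{LSI}(e^{B'}/c)$.
\end{lemma}

\begin{proof}
Put $\gamma=e^{B'}/c$. Consider a segment with arclength parameter $s$. On it,
$U-cs^2/2$ has defect at most $B'$. In one dimension the convex envelope is the
infimum over chords, so this function exceeds its convex envelope by an amount in
$[0,B']$. Also $-\log\ell$ is convex when $\ell$ is affine and nonnegative. By
(F1), every probability measure $\sigma'$ on a segment with density proportional to
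$\ell^{d-1}e^{-U}$ satisfies $\mathrm{LSI}(\gamma)$. So does a point mass.

Suppose that $\mathrm{LSI}(\gamma)$ fails for $\sigma$ at some $f$ with
$\int f^2d\sigma=1$. After multiplying $f$ by a constant slightly below one, we have
\[
\int(1-f^2)\,d\sigma>0,\qquad \int\big(f^2\log f^2-2\gamma|\nabla f|^2\big)\,d\sigma>0.
\]
By (F2), both inequalities hold for one of the measures $\sigma'$ above. The first
gives $\Ent_{\sigma'}(f^2)\ge\int f^2\log f^2\,d\sigma'$. The second then
contradicts $\mathrm{LSI}(\gamma)$ for $\sigma'$.
\end{proof}

The next lemma turns a log-Sobolev inequality into a contraction. For Gaussian
$P_\eta$ it is known from \cite{ccsw} and \cite{ko}. Proving entropy contraction in
a dual, exponential form is also the approach of \cite{cms}.

\begin{lemma}
\label{lem_sdpi}
Let $\sigma$ be an absolutely continuous law on $\R^d$ satisfying
$\mathrm{LSI}(\gamma)$. Let $P$ be a Markov kernel such that
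$\KL(P_{\eta'}\|P_\eta)\le J|\eta-\eta'|^2/2$ for all $\eta,\eta'$. Then, for every
$\nu$,
\[
\KL(\nu P\,\|\,\sigma P)\le\Big(1-\frac1{1+\gamma J}\Big)\KL(\nu\,\|\,\sigma).
\]
If $\eta\sim\sigma$ and $w\mid\eta\sim P_\eta$, then also
$\Var f\le(1+\gamma J)E\Var(f\mid w)$ for bounded $f(\eta)$.
\end{lemma}

\begin{proof}
We may assume $J>0$. Recall the variational formula
$\KL(\nu_1\|\nu_2)=\sup_g\{\int g\,d\nu_1-\log\int e^gd\nu_2\}$, where $g$ ranges
over bounded measurable functions. Fix such a $g$ and put $\phi=\log Pe^g$. The
formula gives $Pg(\eta')\le\phi(\eta)+J|\eta-\eta'|^2/2$ for all $\eta,\eta'$. Thus
$Pg\le\phi_{1/J}$. Let $k=1+1/(\gamma J)$. Using the formula again, and then (F3),
\[
k\int Pg\,d\nu-\KL(\nu\|\sigma)\le\log\int e^{kPg}d\sigma
\le k\log\int e^\phi d\sigma=k\log\int e^g\,d(\sigma P).
\]
Taking the supremum over $g$ gives $k\KL(\nu P\|\sigma P)\le\KL(\nu\|\sigma)$,
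which is the first assertion. Apply it to $d\nu=(1+\epsilon f)\,d\sigma$ with $f$
centered, and let $\epsilon\to0$. This gives $k\Var E(f\mid w)\le\Var f$, which is
the second assertion.
\end{proof}

From now on, $P_\eta$ denotes the law of $(\omega,\tau)$ in step 1 of the algorithm.

\begin{lemma}
\label{lem_kl}
$\KL(P_{\eta'}\|P_\eta)\le(\Lambda+3\theta)|\eta-\eta'|^2/2$. For the law of
$\omega$ alone, $\Lambda+3\theta$ may be replaced by $\Lambda$.
\end{lemma}

\begin{proof}
The divergence is a sum over coordinates. With $\psi=m_i^T\eta$ and
$\psi'=m_i^T\eta'$, the term of $\omega_i$ is
\[
n_i\log\cosh(\psi'/2)-n_i\log\cosh(\psi/2)+\tfrac12(\psi^2-\psi'^2)E(\omega_i\mid\eta').
\]
As a function of $\psi\in\R$, this attains its minimum $0$ at $\psi'$. Its second
derivative is at most $E(\omega_i\mid\eta')\le n_i/4$. So it is at most
$n_i(\psi-\psi')^2/8$, and the sum over $i$ is at most $\Lambda|\eta-\eta'|^2/2$.

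With $\rho=|u_j|$ and $\rho'=|u_j'|$, the term of $\tau_j$ is
\[
v_j(\rho')-v_j(\rho)+\tfrac12(\rho^2-\rho'^2)E(\tau_j\mid\eta').
\]
As a function of $\rho\in\R$, this attains its minimum $0$ at $\rho'$. By
Lemma~\ref{lem_prior}, its second derivative is at most
$(1+2\theta_j)-(1-\theta_j)=3\theta_j$. Since $|\rho-\rho'|\le|u_j-u_j'|$, the sum
over $j$ is at most $3\theta|u-u'|^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Adding a convex function does not increase the defect, so Lemma~\ref{lem_prior}
gives $B\le D$. Take $c=1/(2D)$, which is less than $1/2$. We have
\[
V-\tfrac c2|\cdot|^2=(1-2c)V+2c\big(V-\tfrac14|\cdot|^2\big).
\]
Together with \eqref{eq_W}, this gives $\df(W-c|\cdot|^2/2)\le B+2cD=B+1$. By
Lemma~\ref{lem_lsi}, $\Pi$ satisfies $\mathrm{LSI}(6De^B)$. If $\theta\le1$, each
function $v_j(\rho)-(1-\theta)\rho^2/2$ is even, and it is convex by \eqref{eq_v}.
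Then $B=0$ and $W-(1-\theta)|\cdot|^2/2$ is convex. So for $\theta<1$, $\Pi$
satisfies $\mathrm{LSI}(1/(1-\theta))$.

Step 2 of the algorithm maps $\nu P$ to $\nu K$ and $\Pi P$ to $\Pi$. Hence
$\KL(\nu K\|\Pi)\le\KL(\nu P\|\Pi P)$, and \eqref{eq_contract} follows from
Lemmas~\ref{lem_sdpi} and~\ref{lem_kl}.

It remains to control the first iteration. We show that
\begin{equation}
\label{eq_first}
\sup_\eta\KL(K(\eta,\cdot)\,\|\,\Pi)\le R.
\end{equation}
Put $k=1+\Lambda+2\theta$. By \eqref{eq_v} and $0\le\log\cosh t\le t^2/2$,
\[
|\eta|^2/2\le W(\eta)+\mu^T\eta\le k|\eta|^2/2.
\]
In particular $\int e^{-W}\le(2\pi)^{d/2}e^{|\mu|^2/2}$. Let
$\mathcal N=N(\Sigma^{-1}\mu,\Sigma^{-1})$. Since $\Sigma\ge I$, we have
$\int|\eta|^2d\mathcal N\le d+|\mu|^2$ and $\int\mu^T\eta\,d\mathcal N\ge0$. Therefore
\begin{align*}
\KL(\mathcal N\|\Pi)
&=\tfrac12\log\det\Sigma-\tfrac d2\log(2\pi e)+\int W\,d\mathcal N+\log\int e^{-W}\\
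&\le\tfrac12\operatorname{tr}\Sigma+\tfrac k2(d+|\mu|^2)+\tfrac12|\mu|^2.
\end{align*}
The bounds on the conditional means of $\omega_i$ and $\tau_j$ give
$E(\Sigma\mid\eta)\le kI$ for every $\eta$. By convexity of the divergence,
$\KL(K(\eta,\cdot)\|\Pi)\le k(d+|\mu|^2)$. Finally,
\[
\Big|\sum_i(y_i-n_i/2)m_i\Big|^2\le4\Lambda\sum_i\frac{(y_i-n_i/2)^2}{n_i}\le n\Lambda,
\]
so $|\mu|^2\le2n\Lambda+2|\mu_0|^2$. This proves \eqref{eq_first}. Now
\eqref{eq_unif} follows from \eqref{eq_contract}, \eqref{eq_first} and Pinsker's
inequality.
\end{proof}

\begin{remark}
If $|m_i|\le1$ for all $i$, then $\Lambda\le n/\{4\lambda_{\min}(A_0)\}$. For a
fixed prior this gives $\tmix=O(n\log n)$, even with separated data or a
rank-deficient design. The constant $T$ does not involve $y$, and $p$ enters the
mixing bound only through $\Lambda$ and the logarithm.
\end{remark}

\begin{remark}
If $\theta\le1/2$, we may take $T=7+2\Lambda$, whatever the values of $p$, $q$
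and $r$.
\end{remark}

\section{Sharpness of the rate}
\label{sec_lower}

Let $S=\sum_j\bar\alpha_j(1+\theta_j)$. Then $S\ge2$, $\theta\le S$ and $D\le4S$.
This quantity is polynomially bounded in $q$, the $|a_j|$ and the $1/(b_j\tau_0)$.

\begin{theorem}
\label{thm_lower}
There are universal constants $c_1,c_2,c_3>0$ with the following property. Fix any
prior \eqref{eq_prior} with $p\ge1$ and $\mu_0=0$, and any $L\ge c_1q^2S$. Then
there is a data set with $N=q+2$, $\Lambda\le L$ and $n\le qSL$ for which
\begin{equation}
\label{eq_lower}
\trel\ge\frac{2c_2\,e^BL}{S\log L}.
\end{equation}
Consequently, the supremum $t^*(L)$ of $\tmix$ over all data sets with
$\Lambda\le L$ and $n\le qSL$ satisfies
\begin{equation}
\label{eq_two}
\frac{c_2}{S\log L}\ \le\ \frac{t^*(L)}{e^BL}\ \le\ c_3S\log(dL).
\end{equation}
\end{theorem}

\begin{proof}
The bounds \eqref{eq_two} follow from \eqref{eq_lower}, \eqref{eq_relmix} and
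Theorem~\ref{thm_upper}. To prove \eqref{eq_lower}, we use $q$ observations to
confine the posterior near a line on which $V$ attains its defect. One more
observation levels the two ends of the barrier. The last observation barely changes
the posterior but shortens the steps of the chain. This is the effect of imbalance
found by \cite{jspd}. Put $H=\sqrt S$, and let $C$ denote universal constants that
may change from line to line.

\smallskip
\emph{Step 1: the line.} For $u,u'\in\R^q$ and $t\in[0,1]$, the expression in the
definition of $\df(V)$ is a sum of block contributions $\delta_j$. By \eqref{eq_v},
$v_j(|u_j|)-|u_j|^2/2$ is $\sqrt{\bar\alpha_j\theta_j}$-Lipschitz in $u_j$. Hence
\[
\delta_j\le t(1-t)|u_j-u_j'|\big\{2\sqrt{\bar\alpha_j\theta_j}-|u_j-u_j'|/2\big\}.
\]
Also $\delta_j\le0$ if $|u_j|,|u_j'|\ge2\sqrt{\bar\alpha_j}$, because $v_j$ is
increasing on $[0,\infty)$ and convex beyond that point. So $\delta_j>0$ implies
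\[
\max(|u_j|,|u_j'|)^2\le\big(2\sqrt{\bar\alpha_j}+4\sqrt{\bar\alpha_j\theta_j}\big)^2
\le20\bar\alpha_j(1+\theta_j).
\]
In blocks with $\delta_j\le0$ we may put $u_j=u_j'=0$ without lowering the sum. By
compactness, $B$ is attained by endpoints $u^-,u^+$ of norm at most $5H$. Label
them so that $V(u^+)\le V(u^-)$.

The function $V-|\cdot|^2/2$ is $H$-Lipschitz, so $|\nabla V(u)|\le|u|+H$. Put
\[
\ell=|u^+-u^-|\le10H,\qquad e_1=\frac{u^+-u^-}\ell,\qquad
\lambda=\frac{V(u^-)-V(u^+)}\ell\in[0,6H].
\]
If $B=0$, take instead $u^\pm=0$, $\ell=\lambda=0$ and any unit vector $e_1$. Let
\[
U(s)=V(u^-+se_1)+\lambda s-V(u^-).
\]
Then $U(0)=U(\ell)=0$, and $U(s_*)=B$ for some $s_*\in[0,\ell]$. On
$\mathcal I=[-1/H,\ell+2/H]$ we have $|u^-+se_1|\le6H$ and $|U'|\le13H$. Define
\[
\mathcal I_-=[-1/H,0],\qquad \mathcal I_*=(s_*,s_*+1/H),\qquad
\mathcal I_+=[\ell+1/H,\ell+2/H].
\]
Then $U\le26$ on $\mathcal I_\pm$, and $U\ge B-13$ on $\mathcal I_*$.

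\smallskip
\emph{Step 2: the data.} Extend $e_1$ to an orthonormal basis $e_1,\dots,e_q$ of
$\R^q$. Let $\beta_1$ be the first coordinate of $\beta$, and put
$w=u-\beta_1u^-/H$. Define $g\in\R^d$ by $g^T\eta=\beta_1+e_1^Tw$. Then
$|w|^2\le26|\eta|^2$ and $|g|^2\le37$. For $(\beta_1,u)$ we use the affine
coordinates
\[
s=g^T\eta-H,\qquad \zeta_1=\beta_1-H,\qquad \zeta_l=e_l^Tw\quad(2\le l\le q).
\]
In these coordinates,
\begin{equation}
\label{eq_coord}
u=u^-+se_1+\zeta_1(u^-/H-e_1)+\sum_{l\ge2}\zeta_le_l,
\qquad\text{so}\qquad |u-u^--se_1|\le6|\zeta|_1.
\end{equation}
Let $k=\lceil C_0q^2S^2\rceil$, where the universal constant $C_0$ is fixed in
Step 3. Let $n_*$ be the largest integer with $74n_*\log^2n_*\le LS$, and put
$\xi=2(\log n_*)/H$. The data are as follows; each predictor is linear in $\eta$.
\[
\begin{array}{c|c|c|c}
i & n_i & y_i & m_i^T\eta\\ \hline
1 & 3k & 2k & (\log2)\beta_1/H\\
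2,\dots,q & 2k & k & \zeta_i/H\\
q+1 & 1 & 0 & \lambda\,g^T\eta\\
q+2 & n_* & n_* & \xi\,g^T\eta
\end{array}
\]
The four rows contribute at most $k/S$, $13k/S$, $333S$ and $L/2$ to $\Lambda$.
Choose $c_1$ large in terms of $C_0$. Then $\Lambda\le L$, $n\le qSL$, and
\begin{equation}
\label{eq_nstar}
n_*\ge3,\qquad n_*\xi^2\ge L/C,\qquad \log n_*\le2\log L.
\end{equation}

\smallskip
\emph{Step 3: the posterior of $s$.} For $i\le q$, the likelihood of observation
$i$ is proportional to $\exp\{-k\chi_i(\zeta_i/H)\}$. Here $\chi_i$ is one of two
fixed functions with $\chi_i(0)=\chi_i'(0)=0$ and with positive, bounded second
derivative. Thus $\min(t^2,|t|)/C\le\chi_i(t)\le Ct^2$. Let $E_0$ denote
expectation under the probability density in $\zeta$ proportional to the product
of these $q$ likelihoods. Under it, the variables $\sqrt k\,\zeta_i/H$ are
independent, with densities at most $Ce^{-|t|/C}$. So for $C_0$ large enough,
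\[
E_0\,e^{43H|\zeta|_1}\le(1+CS/\sqrt k)^q\le2.
\]
By Markov's inequality, the event $43H|\zeta|_1\le2$ then has probability at least
$1/2$.

Let $\Phi(s,\zeta)=\beta_1^2/2+V(u)$. For $s\in\mathcal I$, \eqref{eq_coord} and
the Lipschitz property of $V-|\cdot|^2/2$ give
\[
-43H|\zeta|_1\le\Phi(s,\zeta)-\Phi(s,0)\le43H|\zeta|_1+19|\zeta|_1^2.
\]
Hence $e^{-3}/2\le E_0\,e^{\Phi(s,0)-\Phi(s,\zeta)}\le2$.

For $s\in\mathcal I$ we also have $g^T\eta=H+s\in[H/2,12H]$. So the likelihood of
observation $q+1$ lies between $e^{-\lambda(H+s)}/2$ and $e^{-\lambda(H+s)}$. The
predictor of observation $q+2$ lies in $[\log n_*,24\log n_*]$, so its likelihood
lies in $[e^{-1},1]$. The other coordinates of $\beta$ are independent of
$(s,\zeta)$. Therefore, on $\mathcal I$, the posterior density of $s$ is within
universal factors of a fixed multiple of $e^{-U(s)}$. By Step 1,
\begin{equation}
\label{eq_neck}
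\Pi(s\in\mathcal I_*)\le Ce^{-B}\min\{\Pi(s\in\mathcal I_-),\Pi(s\in\mathcal I_+)\}.
\end{equation}

\smallskip
\emph{Step 4: a test function.} Let $f=\min\{1,H(s-s_*)^+\}$. It equals $0$ on
$\mathcal I_-$ and $1$ on $\mathcal I_+$. The events $\{f=0\}$, $\{f=1\}$ and
$\{s\in\mathcal I_*\}$ partition the space. By \eqref{eq_neck}, one of the first
two has probability at least $1/C$. Using \eqref{eq_neck} again,
\begin{equation}
\label{eq_var}
\Var f\ge\Pi(f=0)\,\Pi(f=1)\ge e^B\,\Pi(s\in\mathcal I_*)/C.
\end{equation}

Write $\omega_*=\omega_{q+2}$. Since $\Sigma\ge\omega_*\xi^2gg^T$, we have
$g^T\Sigma^{-1}g\le1/(\omega_*\xi^2)$. The Gaussian Poincar\'e inequality gives
\[
E\Var(f\mid\omega,\tau)\le E(\nabla f^T\Sigma^{-1}\nabla f)
\le\frac S{\xi^2}\,E\big\{1(s\in\mathcal I_*)\,E(\omega_*^{-1}\mid\eta)\big\}.
\]
On $\{s\in\mathcal I_*\}$, the predictor $\psi=\xi g^T\eta$ satisfies
$1\le\psi\le24\log n_*$. The derivative of $\log\cosh(x/2)$ is at least $1/5$ for
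$x\ge1$. Substituting $x^2=\psi^2+2t$, we obtain
\begin{align*}
E(\omega_*^{-1}\mid\eta)&=\int_0^\infty E(e^{-t\omega_*}\mid\eta)\,dt
=\int_\psi^\infty x\Big\{\frac{\cosh(\psi/2)}{\cosh(x/2)}\Big\}^{n_*}dx\\
&\le\int_\psi^\infty xe^{-n_*(x-\psi)/5}dx\le\frac{30\psi}{n_*}.
\end{align*}
By \eqref{eq_nstar}, it follows that
$E\Var(f\mid\omega,\tau)\le CSL^{-1}(\log L)\,\Pi(s\in\mathcal I_*)$. Together with
\eqref{eq_var} and \eqref{eq_trel}, this proves \eqref{eq_lower}.
\end{proof}

By \eqref{eq_two}, the size of $B$ decides whether the worst case is polynomial.
We now evaluate it.

\begin{proposition}
\label{prop_B}
Suppose that $\alpha_j\ge2$ for all $j$, so that
$\theta_j=(a_j+q_j/2)/(2b_j\tau_0)$.
\begin{enumerate}
\item[(i)] If $\theta_j\le1$ for all $j$, then $B=0$.
\item[(ii)] If $\theta_j\ge1+\epsilon$ for some $j$ and some $\epsilon>0$, then
$B\ge c(\epsilon)\alpha_j-1$, where $c(\epsilon)>0$ depends only on $\epsilon$.
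\item[(iii)] $B/\sum_j\alpha_j\log\theta_j\to1$ as $\min_j\theta_j\to\infty$,
uniformly in $r$ and the $\alpha_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is in Theorem~\ref{thm_upper}. Put $\rho=\sqrt{2b_j}\,x$, and let
$G_j\sim\text{Gamma}(\alpha_j,1)$. Then
\[
v_j(\rho)=\text{const}+\alpha_j\log(1+x^2)-\log\Pr\{G_j\ge b_j(1+x^2)\}.
\]
A log-concave random variable exceeds its mean with probability at least $1/e$
\citep{lv}. So the last term lies in $[0,1]$ whenever $x^2\le2\theta_j-1$. Since
$\log(1+x^2)$ is strictly concave on $[1,\sqrt{1+2\epsilon}]$, part (ii) follows.

For (iii), assume that all $\theta_j\ge1$. In every block take the endpoints $x=0$
and $x=\sqrt{\theta_j}$. For $0<t<1$, this gives
\[
B\ge\sum_j\big[\alpha_j\{\log(1+t^2\theta_j)-t\log(1+\theta_j)\}-1\big]
\ge\sum_j\alpha_j\{(1-t)\log\theta_j+2\log t-1\}.
\]
Let $\min_j\theta_j\to\infty$ and then $t\to0$. The matching upper bound is $B\le D$.
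\end{proof}

\begin{remark}
Take $r=1$, fix $a_1$ and $\theta$, and let $q\to\infty$. If $\theta\le1$, every
data set has $\tmix=O\{q(1+\Lambda)\log(8R)\}$, and for $\theta<1$ the factor $q$
disappears. If $\theta>1$, Theorem~\ref{thm_lower} with $L=c_1q^2S$ gives data with
$\Lambda=O(q^3)$ and $n=O(q^5)$ whose mixing time is exponential in $q$. The
threshold $2b_1\tau_0=a_1+q/2$ is therefore exact.
\end{remark}

\begin{remark}
Fix instead $r$, $p$ and all hyperparameters, with $\mu_0=0$, and let
$\min_jq_j\to\infty$. If $L\ge c_1q^2S$ grows polynomially in $q$, then
\[
t^*(L)=\exp\Big\{\big(\tfrac12+o(1)\big)\sum_jq_j\log q_j\Big\}.
\]
All these lower bounds also hold for binary data, because splitting a binomial
observation into its trials changes neither $K$ nor $\Lambda$.
\end{remark}

A particular data set may mix much faster than the worst one. Let $C_\tau$ be the
Poincar\'e constant of the marginal posterior of $s=(\log\tau_1,\dots,\log\tau_r)$.
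That is, $C_\tau$ is the least constant such that $\Var g\le C_\tau E|\nabla g|^2$
for all smooth bounded $g(s)$. The next result shows that this $r$-dimensional
quantity determines the mixing time up to polynomial factors. Its upper bound
follows the two-scale method of \cite{govw}.

\begin{theorem}
\label{thm_data}
Put $G=d+n+\mu_0^TQ^{-1}\mu_0$. For every prior \eqref{eq_prior} and every data set,
\[
\frac{C_\tau}{2\theta}\le\tmix\le12R(1+\Lambda)(1+GC_\tau).
\]
If $r=1$ and the posterior density of $\log\tau_1$ is unimodal, then
$C_\tau\le4\{1+\log(1+3\theta)\}^2$.
\end{theorem}

\begin{proof}
We use the inequality of \cite{brl}: if a negative log density on a convex set has
Hessian at least $A>0$, then $\Var g\le E(\nabla g^TA^{-1}\nabla g)$.

Given $\eta$, the negative log density of $s\in[0,\infty)^r$ has Hessian at least
$\operatorname{diag}(b_j)\ge\theta^{-1}I$. So
$E\Var(g\mid\eta)\le\theta E|\nabla g|^2$. By \eqref{eq_trel} and
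\eqref{eq_relmix}, $C_\tau\le\theta\trel\le2\theta\tmix$.

Given $\tau$, the negative log density $W_\tau$ of $\eta$ has Hessian at least
$A(\tau)\ge I$. Apply Lemmas~\ref{lem_lsi}--\ref{lem_kl} to this conditional law,
with $\gamma=1$ and $J=\Lambda$. For bounded $f(\eta)$, they give
\begin{equation}
\label{eq_cond}
E\Var(f\mid\tau)\le(1+\Lambda)E\Var(f\mid\omega,\tau).
\end{equation}
Integration by parts gives $E(\eta^T\nabla W_\tau\mid\tau)=d$. With
$\psi_i=m_i^T\eta$, this reads
\[
E\Big(\sum_j\tau_j|u_j|^2\Bigm|\tau\Big)
=d+E\Big(\mu_0^T\beta-|\beta|^2+\sum_i\psi_i\{y_i-n_iF(\psi_i)\}\Bigm|\tau\Big)\le G.
\]
The inequality holds because $\mu_0^T\beta-|\beta|^2\le|\mu_0|^2$ and
$\psi\{y_i-n_iF(\psi)\}\le n_i|\psi|e^{-|\psi|}\le n_i$.

Let $\bar f(s)=E(f\mid\tau)$. For a unit vector $c\in\R^r$, we have
$c^T\nabla\bar f=-\Cov(f,h\mid\tau)$, where $h=\sum_jc_j\tau_j|u_j|^2/2$. The
Brascamp--Lieb inequality gives
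$\Var(h\mid\tau)\le E(\sum_jc_j^2\tau_j|u_j|^2\mid\tau)\le G$. Thus
$|\nabla\bar f|^2\le G\Var(f\mid\tau)$, and
\[
\Var f=E\Var(f\mid\tau)+\Var\bar f\le(1+GC_\tau)E\Var(f\mid\tau).
\]
With \eqref{eq_cond}, this yields $\trel\le(1+\Lambda)(1+GC_\tau)$.

Let $\varphi$ be the density of $K(\eta,\cdot)$ with respect to $\Pi$. By
\eqref{eq_first}, $\int\varphi(\log\varphi)^+d\Pi\le R+1$. So $K(\eta,\cdot)$ gives
mass at most $1/8$ to the set $\{\log\varphi>8(R+1)\}$. The restriction of
$\varphi$ to the complement has $L^2(\Pi)$ norm at most $e^{4(R+1)}$. Hence
$\Delta(m+1)\le1/8+\varrho^me^{4(R+1)}/2$, and $\tmix\le(4R+8)\trel\le12R\,\trel$.

Finally, let $r=1$ and let the density $\pi(s)$ on $[0,\infty)$ be unimodal with
mode $s_0$. Put $s_1=\log(1+3\theta)$. For $s\ge s_1$ we have
$(\log\pi)'(s)\le\alpha_1-b_1e^s\le-1$, so $s_0\le s_1$. It follows that
$\int_s^\infty\pi\le(1+s_1)\pi(s)$ for $s\ge s_0$, and
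$\int_0^s\pi\le(1+s_1)\pi(s)$ for $s\le s_0$. If $g(s_0)=0$, Fubini's theorem then
gives $\int g^2\pi\le2(1+s_1)\int|gg'|\pi$. By the Cauchy--Schwarz inequality,
$C_\tau\le4(1+s_1)^2$.
\end{proof}

\section{Discussion}
\label{sec_dis}

The worst-case mixing time of the P\'olya-Gamma block Gibbs sampler is
$\Lambda e^B$, up to the factors shown in \eqref{eq_two}. The upper bound can be
computed from the design and the prior before the chain is run. It also makes the
central limit theorem quantitative. Lemma~\ref{lem_sdpi} gives $\trel\le T$, so the
ergodic average of any $f\in L^2(\Pi)$ has asymptotic variance at most
$(2T-1)\Var f$.

The two sides of \eqref{eq_two} differ by $S^2$ and two logarithms, and we have not
determined the exact prefactor. The designs in Theorem~\ref{thm_lower} are
constructed to be difficult. Whether the factor $e^B$ can occur with standard
nested or crossed designs is not settled here. Theorem~\ref{thm_data} reduces that
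question to one about the marginal posterior of the variance components.

\end{document}
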